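# Universal Ensemble Clustering and the Price of Robustness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ensemble clustering fuses basic partitions, each with at most $K$ clusters, without looking at the features. It is widely expected to survive bad members of the ensemble. We determine how many clusters this takes when quality is measured by K-means cost. We propose RSC, a Reweighted Spectral Consensus method. For any $\theta,\varepsilon\in(0,1]$, it computes from the labels alone, in expected polynomial time, one partition with $\mathcal O(K^{(1+\varepsilon)/\theta}/\varepsilon)$ clusters. Its cost is at most $\mathcal O(1/\varepsilon)$ times the average cost of the best $\theta$ fraction of the basic partitions. This holds for all Euclidean feature maps at once, although the best fraction changes with the map. The exponent $1/\theta$ is optimal, since $\frac12(K/2)^{1/\theta}$ clusters can be necessary for any finite factor. In contrast, for $K\ge3$ and $\theta\le(K-2)/(K+2)$, a method that sees only the co-association matrix can need one cluster per instance. We finally extend RSC to incomplete basic partitions, obtain a dimension-free Shearer inequality for covering numbers, and trade a larger factor for a running time whose exponent in the number of instances is arbitrarily close to one.

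**Categories and Subject Descriptors:** I.5.3 [Pattern Recognition]: Clustering

**General Terms:** Algorithms, Theory

**Keywords:** Consensus Clustering, Robustness, Co-association Matrix, K-means

## 1. INTRODUCTION

In ensemble clustering, several partitions of the same instances are merged into one, usually without access to the features that produced them [18]. The main attraction is robustness. Nobody knows in advance which basic partitions are good, and the hope is that the consensus is good as soon as enough of them are.

Existing guarantees fall roughly into two groups. The first concerns agreement with the ensemble, as in approximation algorithms for the median partition [1, 10]. The second is statistical and treats the basic partitions as random. It includes convergence under noise models [20], and generalization bounds and consistency relative to the expected co-association kernel [22]. Neither group bounds the cost of the consensus on the data when an arbitrary part of the ensemble is bad. Down-weighting suspicious members helps in experiments [12]. Taking the common refinement of all $r$ members protects against adversarial ones [4], but can create $K^r$ clusters.

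The closest starting point is Spectral Ensemble Clustering (SEC), due to Liu et al. [14, 15], which turns the normalized cut of the co-association matrix [9] into weighted K-means. Its authors bound the sensitivity of the SEC loss to perturbations of an instance. They interpret the bound as saying that an instance is safe if most basic partitions handle it well, and they go on to fuse incomplete partitions. Their bound concerns the loss in label space, so the underlying question remains. *Can labels alone yield a small partition that fits the data about as well as the good basic partitions do, whichever those are?*

We answer this question with Reweighted Spectral Consensus (RSC). To compete with the best $\theta$ fraction of the ensemble, about $K^{1/\theta}$ clusters are sufficient, and in the worst case necessary, up to an arbitrarily small loss in the exponent (Theorems 3 and 4). The count does not depend on the number of instances, the ensemble size or the dimension. No separation or independence is assumed. The co-association matrix does not contain enough information for such a guarantee once a $4/(K+2)$ fraction of the ensemble may be bad (Theorem 5). RSC avoids this obstacle by recomputing that matrix under adaptively chosen instance weights. We then treat missing instances and features (Theorems 6 and 7) and large data sets (Theorem 8). To our knowledge, no earlier method has a guarantee of this kind with a number of clusters independent of the sizes of both the data set and the ensemble.

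## 2. REWEIGHTED SPECTRAL CONSENSUS

Let $\mathcal X$ be a set of $n$ instances, and let $\Pi=(\pi_1,\dots,\pi_r)$ be basic partitions of $\mathcal X$ with at most $K$ clusters each. A *feature map* is any $F:\mathcal X\to\mathbb R^d$, for any $d$. The K-means cost of a partition $\pi$ is

$$\mathrm{cost}_F(\pi)=\sum_{A\in\pi}\sum_{x\in A}\|F(x)-\bar F(A)\|^2,$$

where $\bar F(A)$ is the mean of $F$ on $A$. Kernel K-means is included, because a positive semidefinite kernel on $\mathcal X$ is the Gram matrix of a feature map.

RSC takes as input a *membership matrix* $\mathbf W$, meaning a nonnegative $n\times M$ matrix whose rows sum to one. For $\Pi$, there is a column for each cluster $C$ of each basic partition, and $\mathbf W(x,C)$ is $1/r$ if $x\in C$ and $0$ otherwise. This is the binary matrix of SEC divided by $r$.

Given a probability distribution $\mu$ on $\mathcal X$, draw $X\sim\mu$ and then a column $C\sim\mathbf W(X,\cdot)$. Write $H$ for entropy and $I(\mu)$ for the mutual information of $X$ and $C$, both in nats. We call $\kappa\ge1$ a *capacity bound* if $I(\mu)\le\ln\kappa$ for every $\mu$. If $\pi_i$ has $K_i$ clusters, then

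$$I(\mu)=\frac1r\sum_{i=1}^rH(\pi_i(X))\le\frac1r\sum_{i=1}^r\ln K_i,\tag{1}$$

so $K$ is a capacity bound for $\Pi$.

Running times count exact operations on real numbers, with logarithms and symmetric eigendecompositions as polynomial-time primitives. The appendix contains all proofs.

### 2.1 From the Co-association Matrix to Cores

Let $q$ be the distribution of $C$. On the support of $\mu$, define the *reweighted co-association matrix*

$$\mathbf S_\mu(x,y)=\sqrt{\mu(x)\mu(y)}\sum_{C:\,q(C)>0}\frac{\mathbf W(x,C)\mathbf W(y,C)}{q(C)}.$$

Its quadratic form at the vector $\sqrt\mu f$ equals $E[(E[f(X)\mid C])^2]$. Its largest eigenvalue is therefore $1$, with eigenvector $\sqrt\mu$, and its second largest is

$$\lambda(\mu)=\max_{f:\ \mathrm{Var}f(X)>0}\frac{\mathrm{Var}(E[f(X)\mid C])}{\mathrm{Var}f(X)}.\tag{2}$$

**DEFINITION 1 (CORE).** *A distribution $\mu$ is a $\beta$-core if $\max_x\mu(x)\le1/2$ and $\lambda(\mu)\le\beta$.*

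Thus a core is a weighted set of at least two instances on which the ensemble explains at most a $\beta$ fraction of the variance of any feature. Every sufficiently large set contains one.

**THEOREM 1.** *Let $\kappa$ be a capacity bound for $\mathbf W$, let $0<\alpha<\beta\le1$, and put $N=\lceil8\kappa^{1/\alpha}\rceil$. Every set of at least $N$ instances supports a $\beta$-core. Such a core can be found in time polynomial in $n$, $M$ and $1/(\beta-\alpha)$.*

**REMARK 1.** The algorithm repeatedly tilts $\mu$ along the second eigenvector of $\mathbf S_\mu$, which increases $H(\mu)-I(\mu)/\alpha$. This potential is of information bottleneck type [19]. The relation between its Hessian and the squared maximal correlation (2) is known [2, Theorem 4].

### 2.2 From Cores to a Consensus Partition

RSC has three stages.

1. *Cluster or find a core.* Given a trial feature map and a tolerance for each instance, a greedy pass either clusters within the tolerances or exhibits a core of large variance.
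2. *Learn the trial features.* The outcomes of stage 1 determine the next feature map and tolerances. Repetition yields a list of partitions whose average cost is controlled by a list of cores.
3. *Round.* A spectral embedding and random sampling turn the list of partitions into one partition.

The result comes with a certificate. Write $\mathrm{Var}_\mu(F)=E\|F(X)-EF(X)\|^2$.

**THEOREM 2.** *In the setting of Theorem 1, RSC returns a partition $\pi$ with at most $700N\ln(40N)$ clusters, together with $\beta$-cores $\mu_j$ and weights $a_j\ge0$, such that*

$$\mathrm{cost}_F(\pi)\le\sum_ja_j\mathrm{Var}_{\mu_j}(F)\ \text{ for every }F,\qquad \sum_ja_j\mu_j(x)\le2580\ \text{ for every }x.\tag{3}$$

*Its expected running time is polynomial in $n$, $M$ and $1/(\beta-\alpha)$.*

**REMARK 2.** Randomness affects the running time but not the validity of (3). RSC never decides which basic partitions are good. The guarantees below follow from (3) because a feature that is well clustered by a fraction $\theta>\beta$ of the ensemble must have small variance on every $\beta$-core.

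From now on $\theta,\varepsilon\in(0,1]$, and RSC is run with

$$\alpha=\frac{\theta}{1+\varepsilon/2},\qquad\beta=\frac{\alpha+\theta}{2}.\tag{4}$$

We put $c=6\cdot10^4$ and make no attempt to optimize it.

## 3. ROBUSTNESS AND OPTIMALITY

### 3.1 Robustness

Let $\mathrm{best}_\theta(F)$ be the average of the $\lceil\theta r\rceil$ smallest values among $\mathrm{cost}_F(\pi_1),\dots,\mathrm{cost}_F(\pi_r)$. This benchmark ignores the other basic partitions, however bad they are.

**DEFINITION 2 (ROBUSTNESS).** *For $\Lambda<\infty$, a partition $\pi$ is $(\theta,\Lambda)$-robust for $\Pi$ if $\mathrm{cost}_F(\pi)\le\Lambda\,\mathrm{best}_\theta(F)$ for every feature map $F$.*

Our main result is the following.

**THEOREM 3.** *For every ensemble of partitions with at most $K$ clusters each, RSC returns a $(\theta,c/\varepsilon)$-robust partition with at most*

$$\frac c\varepsilon\,K^{(1+\varepsilon)/\theta}$$

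*clusters. It uses only the labels, and its expected running time is polynomial in $n$, $r$ and $1/(\theta\varepsilon)$.*

**REMARK 3.** The good partitions need not form a majority. With multi-source data, one output serves every view that a $\theta$ fraction of the sources clusters well, even if different views rely on different sources.

**REMARK 4.** A user who knows $F$ can return to $K$ clusters by the usual two-stage argument [11]. Run a $\gamma$-approximate weighted K-means algorithm on the cluster means of $\pi$, and merge clusters accordingly. The result costs at most $\mathrm{cost}_F(\pi)+2\gamma(\mathrm{cost}_F(\pi)+\mathrm{OPT})$. Here the optimal K-means cost $\mathrm{OPT}$ is at most $\mathrm{best}_\theta(F)$, so the total is $\mathcal O(\gamma/\varepsilon)\,\mathrm{best}_\theta(F)$.

### 3.2 Optimality

Without the features, the additional clusters cannot be avoided.

**THEOREM 4.** *Let $K\ge2$, and consider ensembles of partitions with at most $K$ clusters each.*

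*(a) For every $\theta\in(0,1]$ there is an ensemble for which every $(\theta,\Lambda)$-robust partition has at least $\frac12(K/2)^{1/\theta}$ clusters, whatever the value of $\Lambda$.*

*(b) Let $\varepsilon\in(0,1/2]$ be rational and $\theta=1/2+\varepsilon$. There is an ensemble for which every $(\theta,\Lambda)$-robust partition with at most $K^2/2$ clusters has $\Lambda\ge1/(8\varepsilon)$.*

**REMARK 5.** Theorems 3 and 4 locate the breakdown point. Fix $b>1$, allow $K^b$ clusters, and let $K$ be large. A factor independent of $K$ is attainable for each fixed $\theta>1/b$, and no finite factor can be guaranteed for fixed $\theta<1/b$. The critical fraction of bad partitions is therefore $1-1/b$. In part (b) we have $(1+\varepsilon)/\theta<2$, so the factor in Theorem 3 has the best order in $\varepsilon$ that is possible uniformly in $\theta$.

We next turn to the ordinary co-association matrix, $\mathbf S(x,y)=|\{i:\pi_i(x)=\pi_i(y)\}|$.

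**THEOREM 5.** *Let $K\ge3$, $n\ge2$ and $0<\theta\le(K-2)/(K+2)$. There are $n$ ensembles on the same $n$ instances, with at most $K$ clusters per basic partition, that have the same co-association matrix and the following property. For any finite $\Lambda$, the only partition that is $(\theta,\Lambda)$-robust for all of them consists of $n$ singletons.*

**REMARK 6.** A method whose input is $\mathbf S$ cannot distinguish these ensembles. It must either give up robustness or merge nothing. This applies to evidence accumulation [9] and to optimizing the SEC objective. For $K=100$, fewer than 4% of bad partitions suffice. The sensitivity bound in [14] is not contradicted, but it cannot be upgraded to robustness in the sense of Definition 2.

## 4. INCOMPLETE EVIDENCE

A basic partition may omit some instances, use only some features, or be reliable on only some of its clusters. One definition handles all three cases.

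Suppose that $\pi_i$ partitions a subset $\mathcal X_i\subseteq\mathcal X$ into at most $K$ clusters. Suppose also that each instance $x$ lies in $r_x\ge pr$ of these subsets, where $p>0$. Put $\mathbf W(x,C)=1/r_x$ for $x\in C$, and $0$ otherwise. Then

$$I(\mu)=H(C)-H(C\mid X)\le\ln(rK)-\ln(pr),$$

so $K/p$ is a capacity bound.

**DEFINITION 3 (TRIMMED COST).** *A $\theta$-cover assigns to each column $C$ an orthogonal projection $\mathbf Q_C$ of $\mathbb R^d$ so that $\sum_C\mathbf W(x,C)\mathbf Q_C\succeq\theta\mathbf I$ for every $x$. Given also centers $m_C\in\mathbb R^d$, let*

$$e(x)=\sum_C\mathbf W(x,C)\,\|\mathbf Q_C(F(x)-m_C)\|^2.\tag{5}$$

*The trimmed cost $\mathrm{trim}_\theta(F)$ is the infimum of $\frac1\theta\sum_xe(x)$ over all $\theta$-covers and centers.*

The projection $\mathbf Q_C$ selects the directions in which $C$ is trusted. For a complete ensemble with $\theta r$ an integer, trusting the best $\theta r$ partitions shows that $\mathrm{trim}_\theta\le\mathrm{best}_\theta$.

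**THEOREM 6.** *Given any membership matrix and a capacity bound $\kappa$, RSC returns a partition $\pi$ with at most $(c/\varepsilon)\kappa^{(1+\varepsilon)/\theta}$ clusters such that*

$$\mathrm{cost}_F(\pi)\le\frac c\varepsilon\,\mathrm{trim}_\theta(F)\quad\text{for every }F.$$

*For the incomplete ensembles above, one may take $\kappa=K/p$.*

**REMARK 7.** With $\mathbf Q_C\in\{\mathbf 0,\mathbf I\}$, we may discard any clusters, provided that each instance keeps a $\theta$ fraction of its own. No basic partition needs to be good as a whole. This gives a rigorous form to the intuition in [14] that other members of the ensemble can make up for an instance being badly clustered by some.

**REMARK 8.** The exponent of $1/p$ is also optimal. If $1/p$ is an integer, take the ensemble of Theorem 4(a) for $K/p$ clusters. Split each member into at most $1/p$ incomplete partitions with at most $K$ clusters. This leaves $\mathbf W$ unchanged, so $\frac12(K/(2p))^{1/\theta}$ clusters are necessary.

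Partitions computed in subspaces, as in [8], lead to a purely geometric consequence.

**THEOREM 7.** *Let $\mathbf Q_1,\dots,\mathbf Q_r$ be orthogonal projections of $\mathbb R^d$ with $\frac1r\sum_i\mathbf Q_i\succeq\theta\mathbf I$. Let $Z\subseteq\mathbb R^d$, and suppose that each $\mathbf Q_iZ$ is covered by $K_i\ge1$ closed balls of radius $\rho>0$. Then $Z$ is covered by at most*

$$8\Big(\prod_{i=1}^rK_i\Big)^{(1+\varepsilon)/(\theta r)}$$

*closed balls of radius $\rho\sqrt{8/(\theta\varepsilon)}$.*

**REMARK 9.** Shearer's lemma [7] gives an inequality of this shape for cardinalities, and the geometric Brascamp–Lieb inequality gives one for volumes (see [3]). The usual passage from volumes to covering numbers loses a factor exponential in $d$. Theorem 7 has no dependence on $d$.

## 5. BIG DATA CLUSTERING USING RSC

A direct run of RSC works with $n\times n$ matrices. For large $n$, we combine row segmentation, in the spirit of [14], with divide and conquer [11]. RSC is run on small groups of rows. The resulting clusters are cut into blocks of equal size, and each block is replaced by its average row. The blocks and the leftover rows are then processed recursively.

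**THEOREM 8.** *Let $\mathbf W$ have capacity bound $\kappa$, let $h\ge1$ be an integer, and put $N'=\lfloor(c/\varepsilon)\kappa^{(1+\varepsilon)/\theta}\rfloor$. In expected time*

$$n^{1+\mathcal O(1/h)}\cdot\mathrm{poly}(M,N',1/\theta,h),$$

*one can compute from $\mathbf W$ a partition $\pi$ with at most $2^hN'$ clusters such that*

$$\mathrm{cost}_F(\pi)\le\Big(\frac{6c}{\theta\varepsilon}\Big)^{h+1}\mathrm{trim}_\theta(F)\quad\text{for every }F.$$

*For complete ensembles, the bound also holds with $\mathrm{best}_\theta(F)$ in place of $\mathrm{trim}_\theta(F)$.*

**REMARK 10.** For fixed $\theta$, $\varepsilon$ and $h$, the factor is a constant and the number of clusters keeps the same order.

## 6. CONCLUSIONS

We showed that labels alone suffice to compete with the best $\theta$ fraction of an ensemble on every feature map. The optimal exponent of $K$ in the number of clusters is $1/\theta$. The co-association matrix alone cannot provide such a guarantee when $\theta\le(K-2)/(K+2)$, whereas its reweighted versions can. The results are theoretical and the constants are large, so we make no claim about empirical performance. We leave open for which fixed $\theta$ a constant factor is possible with $\mathcal O(K^{1/\theta})$ clusters.

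## APPENDIX

For a partition $\sigma$, let $\mathbf P_\sigma$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on its clusters. Its trace is the number of clusters. Put $\mathbf L_\sigma=\mathbf I-\mathbf P_\sigma$ and $\mathbf V_\mu=\mathrm{diag}(\mu)-\mu\mu^\top$. If $\boldsymbol\Gamma$ is the Gram matrix of $F$, then

$$\begin{aligned}\mathrm{cost}_F(\sigma)&=\langle\boldsymbol\Gamma,\mathbf L_\sigma\rangle=\sum_{A\in\sigma}\frac1{2|A|}\sum_{x,y\in A}\|F(x)-F(y)\|^2,\\ \mathrm{Var}_\mu(F)&=\langle\boldsymbol\Gamma,\mathbf V_\mu\rangle=\frac12\sum_{x,y}\mu(x)\mu(y)\|F(x)-F(y)\|^2.\end{aligned}\tag{6}$$

In particular, $\mathbf V_\mu$ is the Laplacian of a graph with nonnegative edge weights.

## A. PROOF OF THEOREM 1

*Proof.* Put $\psi(\mu)=H(\mu)-I(\mu)/\alpha$, $\eta=\beta-\alpha\in(0,1)$ and $\delta=1/(9n^2)$. Start from the uniform distribution on the given set, where $\psi\ge\ln8$. Repeat the following.

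- If a point of the support has mass above $1/2$ or below $\delta$, delete it and renormalize.
- Otherwise, if $\lambda(\mu)>\beta$, tilt $\mu$ as described below.
- Otherwise, return $\mu$, which is a $\beta$-core.

We show that $\psi\ge\ln4$ throughout. A point mass has $\psi=0$, so the support always has at least two points and the steps are well defined.

*Deletions.* Suppose that the deleted point has mass $p$ and that $\mu'$ is the new distribution. Let $H_2$ denote binary entropy. Then $H(\mu)=H_2(p)+(1-p)H(\mu')$. Mutual information is concave in the input distribution and vanishes at point masses, so $I(\mu)\ge(1-p)I(\mu')$. Therefore

$$\psi(\mu')\ge\frac{\psi(\mu)-H_2(p)}{1-p}.$$

Assume that $\psi(\mu)\ge\ln4$, so that the numerator is positive. If $p>1/2$, then $\psi(\mu')\ge2(\psi(\mu)-\ln2)\ge\psi(\mu)$. If $p<\delta$, then $\psi$ falls by at most $H_2(p)\le2\sqrt p\le2/(3n)$.

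*Tilts.* By (2), the second eigenvector of $\mathbf S_\mu$ gives a function $f$ with $Ef=0$ and $Ef^2=1$, such that $g(C)=E[f(X)\mid C]$ satisfies $Eg^2>\beta$. All masses in the support are at least $\delta$, so $|f|,|g|\le\delta^{-1/2}$.

Put $t=\sqrt{\delta\eta}$ and $\mu_\pm=\mu\cdot(1\pm tf)$. Since $|tf|\le\sqrt\eta<1$, these are distributions with the same support as $\mu$. The corresponding distributions of $C$ are $q\cdot(1\pm tg)$. For $|u|<1$, define

$$\varphi(u)=\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}2=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}.$$

The coefficients sum to $\ln2<3/4$, so $u^2/2\le\varphi(u)\le u^2/2+u^4/4$.

The average of $H(\mu_+)$ and $H(\mu_-)$ is $H(\mu)-E\varphi(tf)$. Since $I(\mu)$ is $H(q)$ minus a linear function of $\mu$, the average of $I(\mu_+)$ and $I(\mu_-)$ is $I(\mu)-E\varphi(tg)$. Using $Ef^4\le1/\delta$ and $\beta/\alpha-1\ge\eta$, we obtain

$$\frac{\psi(\mu_+)+\psi(\mu_-)}2-\psi(\mu)\ge\frac{t^2}2\Big(\frac\beta\alpha-1\Big)-\frac{t^4}{4\delta}\ge\frac{\delta\eta^2}4.$$

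The tilt replaces $\mu$ by whichever of $\mu_\pm$ has larger $\psi$.

*Termination.* There are at most $n$ deletions, and together they lower $\psi$ by at most $2/3<\ln2$. By induction, $\psi\ge\ln4$ always holds. Since $\psi\le\ln n$, there are at most $4\ln n/(\delta\eta^2)$ tilts. ■

## B. PROOF OF THEOREM 2

We need four lemmas. The first applies the greedy filtering used for k-median [6].

**LEMMA 1.** *Given $F$ and $\tau:\mathcal X\to[0,\infty)$, one can find in polynomial time either*

*(a) a partition $\sigma$ with fewer than $N$ clusters and $\mathrm{cost}_F(\sigma)\le4\sum_x\tau(x)$, or*

*(b) a $\beta$-core $\mu$ with $\mathrm{Var}_\mu(F)\ge\sum_x\mu(x)\tau(x)$.*

*Proof.* Scan the instances in nondecreasing order of $\tau$. Attach $x$ to an earlier representative $y$ with $\|F(x)-F(y)\|^2\le4\tau(x)$ if one exists. Otherwise make $x$ a representative. If there are fewer than $N$ representatives, (a) holds.

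If there are at least $N$, Theorem 1 gives a core $\mu$ supported on them. Distinct representatives satisfy $\|F(x)-F(y)\|^2>2(\tau(x)+\tau(y))$. By (6) and $\mu\le1/2$,

$$\mathrm{Var}_\mu(F)\ge\sum_{x\ne y}\mu(x)\mu(y)(\tau(x)+\tau(y))=2\sum_x\mu(x)(1-\mu(x))\tau(x)\ge\sum_x\mu(x)\tau(x).\qquad■$$

The second lemma removes the dependence on $F$ by Blackwell's approachability argument [5].

**LEMMA 2.** *Let $0<\xi\le1$. With $T=\lceil612n^3/\xi^2\rceil$ calls to Lemma 1, one obtains partitions $\sigma_1,\dots,\sigma_s$, where $s\ge1$, with fewer than $N$ clusters each, and $\beta$-cores $\mu_1,\dots,\mu_t$, such that*

$$\frac1s\sum_i\mathbf L_{\sigma_i}\preceq\frac1s\sum_j\mathbf V_{\mu_j}+\xi\mathbf I,\qquad\frac1s\sum_j\mu_j(x)\le5\ \text{ for all }x.$$

*Proof.* Consider pairs consisting of a symmetric $n\times n$ matrix and a vector in $\mathbb R^n$, with the entrywise inner product. Let $\mathcal K$ be the cone of pairs whose matrix is positive semidefinite and whose vector is nonnegative. For a pair $z$, form $z_+\in\mathcal K$ by setting the negative eigenvalues of the matrix and the negative entries of the vector to zero. Then $z-z_+\in-\mathcal K$, and $\|z_+\|$ is the distance from $z$ to $-\mathcal K$.

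Start at $z=0$. In each step, write $z_+=(\boldsymbol\Gamma,\tau)$, and apply Lemma 1 to $\tau$ and a feature map with Gram matrix $\boldsymbol\Gamma$. Add to $z$ the pair

$$u=(\mathbf L_\sigma,-4\cdot\mathbf 1)\ \text{ in case (a)},\qquad u=(-\mathbf V_\mu,\mu)\ \text{ in case (b)}.$$

In both cases $\langle z_+,u\rangle\le0$ and $\|u\|^2\le17n$. Hence

$$\|(z+u)_+\|^2\le\|z_++u\|^2\le\|z_+\|^2+17n.$$

After $T$ steps, $\|z_+\|\le\Delta:=\sqrt{17nT}$. If case (a) occurred $s$ times and case (b) occurred $t$ times, then

$$\sum_i\mathbf L_{\sigma_i}-\sum_j\mathbf V_{\mu_j}\preceq\Delta\mathbf I,\qquad\sum_j\mu_j(x)\le4s+\Delta.\tag{7}$$

Summing the second inequality over $x$ gives $t\le n(4s+\Delta)$, so $T\le5ns+n\Delta$. The choice of $T$ gives $T\ge6n\Delta/\xi$. Thus $s\ge\Delta/\xi>0$, and we divide (7) by $s$. ■

The third lemma is a clustering statement in spectral norm, a setting studied in [13, 16]. Its proof uses importance sampling as in [17] and the following consequence of the matrix Chernoff bound [21, Theorem 1.1]. Let $\mathbf X_j$ be independent positive semidefinite $k\times k$ matrices with $\|\mathbf X_j\|\le R$ and $\|\sum_jE\mathbf X_j\|\le u$, in operator norm. Then

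$$\Pr\Big[\Big\|\sum_j\mathbf X_j\Big\|\ge8u\Big]\le k(e/8)^{8u/R}\le ke^{-8u/R}.\tag{8}$$

**LEMMA 3.** *Let $\sigma_1,\dots,\sigma_s$ have at most $N$ clusters each, let $\bar{\mathbf L}=\frac1s\sum_i\mathbf L_{\sigma_i}$, and let $\xi>0$. In expected polynomial time one can find a partition $\pi$ with at most $700N\ln(40N)$ clusters and $\mathbf L_\pi\preceq258(\bar{\mathbf L}+\xi\mathbf I)$.*

*Proof. Embedding.* The matrix $\mathbf I-\bar{\mathbf L}$ is positive semidefinite with trace at most $N$. Hence the number $k$ of eigenvalues of $\bar{\mathbf L}$ in $[0,1/2]$ satisfies $1\le k\le2N$. Take orthogonal eigenvectors for these eigenvalues as the columns of $\mathbf Y$, scaled so that $\mathbf Y^\top(\bar{\mathbf L}+\xi\mathbf I)\mathbf Y=\mathbf I$. It suffices to achieve

$$\mathbf Y^\top\mathbf L_\pi\mathbf Y\preceq129\,\mathbf I.\tag{9}$$

Indeed, write $f=\mathbf Ya+f'$, where $f'$ is orthogonal to the columns of $\mathbf Y$. Then (9) gives $f^\top\mathbf L_\pi f\le258\|a\|^2+2\|f'\|^2$, while $f^\top(\bar{\mathbf L}+\xi\mathbf I)f\ge\|a\|^2+\|f'\|^2/2$.

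Let $y_x\in\mathbb R^k$ be row $x$ of $\mathbf Y$. For a set $A$ with mean $\bar y_A$, put

$$\boldsymbol\Phi_A=\sum_{x\in A}(y_x-\bar y_A)(y_x-\bar y_A)^\top.$$

Replacing $\bar y_A$ by another center adds a positive semidefinite matrix to $\boldsymbol\Phi_A$. Also, $\mathbf Y^\top\mathbf L_\sigma\mathbf Y=\sum_{A\in\sigma}\boldsymbol\Phi_A$ for every partition $\sigma$.

Below, $A$ ranges over the clusters of all the $\sigma_i$, with multiplicity. We have $\frac1s\sum_A\boldsymbol\Phi_A\preceq\mathbf I$. Consequently one of the partitions, call it $\sigma_*$, satisfies $\sum_{A\in\sigma_*}\mathrm{tr}\,\boldsymbol\Phi_A\le2N$.

*Sampling clusters.* Put

$$\ell=\ln(40N),\qquad\omega_A=1+\mathrm{tr}\,\boldsymbol\Phi_A,\qquad\Omega=\frac1s\sum_A\omega_A\le3N.$$

Draw $J=\lceil24N\ell\rceil$ clusters $A_1,\dots,A_J$ independently, choosing $A$ with probability $\omega_A/(s\Omega)$. Give $A_j$ the weight $w_j=\Omega/(J\omega_{A_j})$. Both $w_j$ and $\|w_j\boldsymbol\Phi_{A_j}\|$ are at most $1/(8\ell)$, and $E\sum_jw_j\boldsymbol\Phi_{A_j}\preceq\mathbf I$. By (8), except with probability at most $1/20$,

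$$\sum_jw_j\boldsymbol\Phi_{A_j}\preceq8\mathbf I.\tag{10}$$

The coverage $w(x)=\sum_{j:\,x\in A_j}w_j$ has mean $1$. Call $x$ *uncovered* if $w(x)<1/2$. By the scalar Chernoff bound, this has probability at most $e^{-\ell}=1/(40N)$. Assign each uncovered instance to the mean of its cluster in $\sigma_*$. The expected sum of their squared residuals is at most $1/20$. Except with probability at most $1/20$, this sum is at most $1$.

*Assigning instances.* Fix a sample with both properties. Each covered $x$ independently chooses an index $j$ with $x\in A_j$, with probability $w_j/w(x)\le2w_j$. Let $v_x=y_x-\bar y_{A_j}$. By (10), $\sum_xE[v_xv_x^\top]\preceq16\mathbf I$.

If $\|v_x\|^2>1/\ell$, make $x$ a singleton. Otherwise assign it to the center $\bar y_{A_j}$. The expected number of these singletons is at most $16k\ell\le32N\ell$. Except with probability at most $1/20$, there are at most $640N\ell$ of them.

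Apply (8), with $R=1/\ell$ and $u=16$, to the matrices $v_xv_x^\top\,1[\|v_x\|^2\le1/\ell]$. Except with probability at most $1/20$, their sum has norm at most $128$.

Group the instances by their assigned centers to form $\pi$. With probability at least $4/5$, it has at most $N+J+640N\ell\le700N\ell$ clusters and satisfies (9). Both conclusions can be checked, so we repeat until they hold. ■

The last lemma removes the additive error, which matters because the benchmarks can be zero.

**LEMMA 4.** *Let $\mathbf G$ be the Laplacian of a graph on $\mathcal X$ with nonnegative weights. If $\mathbf L_\pi\preceq\mathbf G+\frac1{2n^2}\mathbf I$, then $\mathbf L_\pi\preceq2\mathbf G$.*

*Proof.* Fix $f\in\mathbb R^n$ and put $\mathcal E=f^\top\mathbf L_\pi f$. For $A\in\pi$, let $U_A=[\min_Af,\max_Af]$, and let $U$ be the union of these intervals. Let $\chi(t)$ be the length of $U\cap(-\infty,t]$, and put $g=\chi\circ f$.

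The function $\chi$ is 1-Lipschitz, so $g^\top\mathbf Gg\le f^\top\mathbf Gf$. It acts as a translation on each $U_A$, so $g^\top\mathbf L_\pi g=\mathcal E$.

A cluster $A$ contributes at least $|U_A|^2/2$ to $\mathcal E$, and at most $n/2$ of the intervals have positive length. By Cauchy–Schwarz, $0\le g(x)\le\sum_A|U_A|\le\sqrt{n\mathcal E}$. Thus $\|g\|^2\le n^2\mathcal E$. Applying the hypothesis to $g$ gives $\mathcal E\le f^\top\mathbf Gf+\mathcal E/2$. ■

We can now prove Theorem 2.

*Proof.* RSC applies Lemma 2 and then Lemma 3, both with $\xi=1/(1032n^2)$. This gives

$$\mathbf L_\pi\preceq\frac{258}s\sum_j\mathbf V_{\mu_j}+\frac1{2n^2}\mathbf I.$$

By Lemma 4, $\mathbf L_\pi\preceq\sum_ja_j\mathbf V_{\mu_j}$ with $a_j=516/s$. Taking the inner product with a Gram matrix gives the first inequality in (3). The second follows from Lemma 2, since $516\cdot5=2580$. ■

## C. PROOF OF THEOREMS 3 AND 6

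**LEMMA 5.** *Let $\mu$ be a $\beta$-core, and let $e$ be given by (5) for a $\theta'$-cover and arbitrary centers. Then*

$$(\theta'-\beta)\mathrm{Var}_\mu(F)\le\sum_x\mu(x)e(x).$$

*Proof.* Let $a=EF(X)$, and predict $F(X)$ from $C$ by $\hat F(C)=\mathbf Q_Cm_C+(\mathbf I-\mathbf Q_C)a$. By orthogonality and the cover condition,

$$\begin{aligned}E\|F(X)-\hat F(C)\|^2&=Ee(X)+E\big[(F(X)-a)^\top(\mathbf I-\mathbf Q_C)(F(X)-a)\big]\\&\le Ee(X)+(1-\theta')\mathrm{Var}_\mu(F).\end{aligned}$$

The best predictor is $E[F(X)\mid C]$. Apply (2) and the law of total variance to each coordinate. They show that even this predictor has mean squared error at least $(1-\beta)\mathrm{Var}_\mu(F)$. Comparing the two bounds proves the lemma. ■

We now prove the two theorems.

*Proof.* By (4), $\theta-\beta=\beta-\alpha\ge\theta\varepsilon/6$, which gives the running time. Combining (3) with Lemma 5, we obtain for every $\theta'\ge\theta$, every $\theta'$-cover and all centers

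$$\mathrm{cost}_F(\pi)\le\frac{2580}{\theta'-\beta}\sum_xe(x)\le\frac c\varepsilon\cdot\frac1{\theta'}\sum_xe(x).\tag{11}$$

The last step uses $\theta'/(\theta'-\beta)\le\theta/(\theta-\beta)\le6/\varepsilon$. Taking $\theta'=\theta$ proves the cost bound of Theorem 6.

For Theorem 3, take $\kappa=K$ and $\theta'=\lceil\theta r\rceil/r$. Set $\mathbf Q_C=\mathbf I$ on the clusters of the best $\lceil\theta r\rceil$ basic partitions and $\mathbf Q_C=\mathbf 0$ elsewhere. With $m_C=\bar F(C)$, we have $\sum_xe(x)=\theta'\,\mathrm{best}_\theta(F)$, and (11) gives robustness.

It remains to count clusters. Put $u=\kappa^{1/\alpha}\ge1$, so that $N\le9u$. We have $\ln u\le(3/\varepsilon)u^{\varepsilon/3}$ and $(1+\varepsilon/2)(1+\varepsilon/3)\le1+\varepsilon$. Therefore

$$700N\ln(40N)\le6300\,u(6+\ln u)\le\frac{56700}\varepsilon\,u^{1+\varepsilon/3}\le\frac c\varepsilon\,\kappa^{(1+\varepsilon)/\theta}.\qquad■$$

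## D. PROOF OF THEOREM 4

*Proof.* (a) Put $a=\lfloor\log_2K\rfloor$, $r=\lfloor a/\theta\rfloor\ge a$ and $\mathcal X=\{0,1\}^r$. Let $\pi_i$ group the instances by their coordinates $i+1,\dots,i+a$, with indices modulo $r$. It has $2^a\le K$ clusters.

The feature $F_j(x)=x_j$ has zero cost in $a\ge\lceil\theta r\rceil$ basic partitions, so $\mathrm{best}_\theta(F_j)=0$. In a robust partition, every coordinate is therefore constant on every cluster. The number of clusters is $2^r\ge2^{a/\theta-1}\ge\frac12(K/2)^{1/\theta}$.

(b) Let $\mathcal X=\{1,\dots,K\}^2$, so that $n=K^2$. Choose an even $r$ for which $\theta r$ is an integer. Half of the basic partitions group by the first coordinate and half by the second. For $j=1,2$, let $F_j(x)$ be the standard basis vector of $\mathbb R^K$ with index $x_j$.

The map $F_j$ has cost $0$ on one half of the ensemble and at most $n$ on the other half. Hence $\mathrm{best}_\theta(F_j)\le\varepsilon n/\theta\le2\varepsilon n$.

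For $x\ne y$ we have $\sum_j\|F_j(x)-F_j(y)\|^2\ge2$. If $\pi$ has at most $n/2$ clusters, (6) gives

$$\mathrm{cost}_{F_1}(\pi)+\mathrm{cost}_{F_2}(\pi)\ge\sum_{A\in\pi}(|A|-1)\ge n/2.$$

One of the two costs is at least $n/4$, so $\Lambda\ge1/(8\varepsilon)$. ■

## E. PROOF OF THEOREM 5

*Proof.* Let $(\zeta_x)_{x\in\mathcal X}$ be pairwise independent and uniform on $\{0,\dots,2K-3\}$. For example, give the instances distinct vectors $u_x\in\{0,1\}^{\lceil\log_2n\rceil}$, and take $\zeta_x=t_0+\langle t,u_x\rangle$ modulo $2K-2$, with $(t_0,t)$ uniform.

For each $a\in\mathcal X$, define a random partition. Instance $a$ always has label $K$. The other labels are chosen in one of two modes, selected independently of the $\zeta_x$.

- With probability $(K-2)/(K+2)$, every $x\ne a$ has label $1+(\zeta_x\bmod(K-1))$.
- With probability $4/(K+2)$, every $x\ne a$ has label $\min(\zeta_x+1,K)$.

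Select the mode using a uniform element of $\{1,\dots,K+2\}$, and let $\Pi_a$ list the partitions for all equally likely outcomes. Its size $r$ does not depend on $a$, and is polynomial in $n$ for fixed $K$.

In the second mode, an instance $x\ne a$ has label $K$ with probability $1/2$, and each other label with probability $1/(2K-2)$. For distinct $x,y\ne a$, we obtain

$$\frac{\mathbf S(a,x)}r=\frac4{K+2}\cdot\frac12=\frac2{K+2},$$

$$\frac{\mathbf S(x,y)}r=\frac{K-2}{K+2}\cdot\frac1{K-1}+\frac4{K+2}\Big(\frac14+\frac1{4(K-1)}\Big)=\frac2{K+2}.$$

Thus all the $\Pi_a$ have the same co-association matrix.

In the first mode, $\{a\}$ is a cluster. The indicator feature of $a$ therefore has $\mathrm{best}_\theta=0$ for $\Pi_a$. Any robust partition for $\Pi_a$ must contain $\{a\}$ as a cluster. Letting $a$ vary proves the theorem. ■

## F. PROOF OF THEOREM 7

*Proof.* In this proof only, put $\alpha=\theta/(1+\varepsilon)$ and $\kappa=(\prod_iK_i)^{1/r}$. Let $R^2=8\rho^2/(\theta\varepsilon)$, so that $R^2\ge4\rho^2/(\theta-\alpha)$.

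Let $D\subseteq Z$ be finite, with all pairwise distances greater than $R$. Choose $\beta\in(\alpha,\theta)$ so close to $\alpha$ that all squared pairwise distances exceed $4\rho^2/(\theta-\beta)$.

For each $i$, partition $D$ by assigning $x$ to a ball that contains $\mathbf Q_ix$. By (1), $\kappa$ is a capacity bound for this ensemble. For a cluster $C$ of the $i$th partition, take $\mathbf Q_C=\mathbf Q_i$ and let $m_C$ be the center of its ball. This is a $\theta$-cover. For $F(x)=x$ it gives $e(x)\le\rho^2$.

If $|D|\ge8\kappa^{1/\alpha}$, Theorem 1 gives a $\beta$-core $\mu$ on $D$. Lemma 5 yields $\mathrm{Var}_\mu(F)\le\rho^2/(\theta-\beta)$. But two independent draws from $\mu$ differ with probability at least $1/2$, so (6) yields $\mathrm{Var}_\mu(F)>\rho^2/(\theta-\beta)$. This is a contradiction.

Hence every such $D$ has fewer than $8\kappa^{1/\alpha}$ points. The closed balls of radius $R$ around a maximal one cover $Z$. ■

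## G. PROOF OF THEOREM 8

*Proof.* We may assume that $n\ge2$. Put $b=\lceil n^{1/h}\rceil\ge2$ and $g=2b^2N'$. On an input with $n'\le g$ rows, run RSC. On a larger input, proceed as follows.

1. Split the rows into at most $2n'/g$ groups of size at most $g$, and run RSC on each group.
2. Cut each resulting cluster into blocks of exactly $b$ rows, leaving fewer than $b$ rows over.
3. Recurse on the matrix that has one row per block, equal to the average of its rows. Expand the resulting clusters of blocks into clusters of rows.
4. Recurse separately on all leftover rows, and return the clusters from both recursive calls.

*Validity of the calls.* Restricting to some rows preserves capacity bounds and $\theta$-covers. Averaging rows preserves $\theta$-covers by linearity. To see that it preserves capacity bounds, draw a block from any distribution, then a uniform row $X$ in it, and then $C$. By data processing, the mutual information between the block and $C$ is at most that between $X$ and $C$, which is at most $\ln\kappa$.

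*Size and time.* There are at most $n'/b$ blocks and at most $(2n'/g)N'b=n'/b$ leftover rows. The recursion therefore has height at most $h$, and its leaves produce at most $2^hN'$ clusters. Each level contains at most $n$ rows. Thus there are at most $(h+1)n$ calls to RSC, each on at most $g=\mathcal O(n^{2/h}N')$ rows. This gives the running time.

*Cost.* Fix $F$, a $\theta$-cover and centers. Put $\mathcal E=\sum_xe(x)$ and $\Lambda=c/(\theta\varepsilon)\ge1$. We show by induction that a recursion of height at most $j$ returns a partition of cost at most $(6\Lambda)^{j+1}\mathcal E$. The case $j=0$ follows from (11).

For the inductive step, let $\mathcal E_0$ be the total K-means cost within the blocks. The blocks are disjoint subsets of the clusters found in step 1, so (11) gives $\mathcal E_0\le\Lambda\mathcal E$.

Give each block $B$ the feature $\bar F(B)$, and define $\bar e(B)$ by (5) with the averaged row and the same cover and centers. Then

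$$b\sum_B\bar e(B)=\sum_B\sum_{x\in B}\sum_C\mathbf W(x,C)\|\mathbf Q_C(\bar F(B)-m_C)\|^2\le2\mathcal E+2\mathcal E_0\le4\Lambda\mathcal E.$$

The final cost is the sum of $\mathcal E_0$, $b$ times the cost on the blocks, and the cost on the leftover rows. By induction it is at most

$$\Lambda\mathcal E+(6\Lambda)^j(4\Lambda\mathcal E+\mathcal E)\le(6\Lambda)^{j+1}\mathcal E.$$

The infimum of $\mathcal E$ is $\theta\,\mathrm{trim}_\theta(F)\le\mathrm{trim}_\theta(F)$. For a complete ensemble, the cover used for Theorem 3 gives $\mathcal E\le\mathrm{best}_\theta(F)$. Both claims follow. ■
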